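# Semi-Explicit Solution and a Sharp Long-Horizon Threshold for Scalar Mean-Field-Type Games with Power-Law Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barreiro-Gomez, Duncan, Pasik-Duncan and Tembine solved scalar discrete-time mean-field-type games with common even cost exponents, on a finite horizon and under a matrix invertibility assumption. We remove that assumption, allow each agent its own real exponents greater than one, and admit a wider class of multiplicative noise. The feedback Nash equilibrium is semi-explicit and unique, even among nonlinear strategies. We then let the horizon grow in time-invariant games. For $I$ agents with a common exponent $p$ and deterministic dynamics, the equilibria converge for all data if and only if
$$p\ \ge\ \Big(\frac{\sqrt{2I}+1}{\sqrt I+\sqrt2}\Big)^2 .$$
This threshold increases from $9/8$ at $I=2$ toward $2$, and periodic behavior occurs below it. The same threshold holds for central-moment costs when one noise factor multiplies both state and control deviations. In these two settings, convergence also holds for unequal exponents that are all at least two. For the wider noise class, it holds for a common moment order of at least two under a necessary stabilizability condition. In each case the limit is a stabilizing equilibrium of the infinite-horizon game.

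## I. Introduction

In a mean-field-type game (MFTG), costs and dynamics depend on the distribution of the state and of the controls, so agents can penalize risk. Power-law costs let an agent choose how heavily large deviations count. Exponents above two emphasize them, while exponents between one and two weigh them less than a quadratic cost does.

Finite-horizon equilibria of such games are computed by a backward recursion. One wants to know whether this recursion is always defined, whether it gives the only equilibrium, and whether it settles as the horizon grows. We study these questions for a scalar state. The answer to the last one depends on both the exponent and the number $I\ge2$ of agents, through
$$p^*(I)=\Big(\frac{\sqrt{2I}+1}{\sqrt I+\sqrt2}\Big)^2=1+\frac{I-1}{(\sqrt I+\sqrt2)^2}. \tag{1}$$

### A. Previous Works

We begin with semi-explicit solutions. The direct method was developed for linear-quadratic MFTGs in [3], [4]. It was applied to non-quadratic continuous-time games in [5], where agent-dependent even exponents already appear.

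The closest work is [1], which extends the control problems of [2] to games. Propositions 1–7 of [1] give linear feedback equilibria for even exponents shared by all agents, and their proofs assume that certain $I\times I$ matrices are invertible. Central moments above the second are treated only when one noise factor multiplies the whole deviation. Uniqueness and long horizons are not studied. We take from [1] the splitting into mean and deviation and the power-law form of the cost-to-go.

The long-horizon results closest to ours concern quadratic costs; see [6] for background. Convergence was proved in [7] for scalar two-player games in continuous time. In discrete time, scalar games can have exponentially many stationary equilibria [8], [9]. These works parametrize the equilibria by an aggregate and a choice of branch for each agent, a device that we also use.

In [10], fixed points and cycles of the Riccati recursion are identified with infinite-horizon equilibria. The simulations there always converge for a scalar state, but not in higher dimension. Convergence is proved in [11] under smallness conditions that include a contractive plant. Failure of convergence for the open-loop recursion is shown in [12]. The quadratic cost is one point of the range considered here, and our subject is the dependence on the exponent.

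### B. Contributions

*Selfish Agents with Power-Law Costs*

- We give the unique finite-horizon feedback equilibrium for agent-dependent real exponents greater than one. The invertibility assumption of [1] always holds.
- For time-invariant data, we prove convergence to a stationary equilibrium when all exponents are at least two, or when they share a value $p\ge p^*(I)$. The plant may be unstable and the positive weights are arbitrary.
- We show that $p^*(I)$ cannot be lowered for any $I\ge2$.

*Risk-Aware Games under Multiplicative Noise*

- We prove finite-horizon existence and uniqueness when the state deviation and the total control deviation carry arbitrarily correlated noise factors, independent across time. Each step reduces to one monotone scalar equation.
- We extend both convergence results to proportional noise factors.
- For general factors and a common moment order of at least two, the deviation recursion converges exactly when that moment can be stabilized.

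### C. How Does the Descent Argument Work?

After a change of variables, agent $i$ is described by a number $\theta_i>0$, and the agents interact only through an aggregate $Z$. Let $h_i(\theta_i)$ be the value of $Z$ at which the recursion leaves $\theta_i$ unchanged. We show that
$$\frac{Z^{1-\nu}}{\nu-1}+\sum_i\int^{\theta_i}h_i(\tau)^{-\nu}\,d\tau$$
decreases along the recursion for a suitable $\nu>1$.

This function is modeled on the Lyapunov functions of Cohen and Grossberg for competitive differential equations [13]; see [14] for related discrete-time systems. The difficulty in discrete time is that a step can overshoot. The choice $\nu=2$ controls the overshoot for exponents of at least two. For smaller exponents, $\nu$ comes from the next lemma.

### D. Separation of Power-Law Terms

**Lemma 1.** Let $1<p<2$ and $m=p-1$. Define $t\in(0,\sqrt2)$ and $\omega$ by
$$p=\frac{(2+t)^2}{2(1+t)^2},\qquad \omega=\frac{t^2}{2}.$$
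Then $I\omega\le1$ if and only if $p\ge p^*(I)$. Moreover, there are $\nu>1$ and $d>0$ such that, with
$$Y(\tau)=\big(d+(\tau+\omega)^{1-\nu}\big)^{-1/\nu},\qquad X(\tau)=\frac{\tau+\omega}{Y(\tau)},$$
the functions $F_1(\tau)=\tau^m/Y(\tau)^p$ and $F_2(\tau)=\tau^m(1+\tau)/X(\tau)^p$ are nondecreasing on $(0,\infty)$. $\square$

### E. Structure of the Paper

Deterministic games are treated in § II and risk-aware games in § III. All proofs are collected in § IV. Examples follow in § V, and § VI concludes.

## II. Selfish Agents with Power-Law Costs

Let $\mathcal I=\{1,\dots,I\}$. For $p>1$ put $\varphi_p(s)=|s|^{p-1}\operatorname{sgn}s$. This is an increasing bijection of $\mathbb R$, and $\varphi_p(ss')=\varphi_p(s)\varphi_p(s')$. Our exponents $p_i$ and $o_i$ replace the even integers $2p$ and $2o$ of [1].

### A. Agent-Dependent Real Exponents

The scalar state and the cost of agent $i$ are
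$$\bar x_{k+1}=\bar a_k\bar x_k+\sum_{j\in\mathcal I}\bar b_{jk}\bar u_{jk}, \tag{2}$$
$$\bar L_i=\bar q_{iN}|\bar x_N|^{p_i}+\sum_{k=0}^{N-1}\big(\bar q_{ik}|\bar x_k|^{p_i}+\bar r_{ik}|\bar u_{ik}|^{p_i}\big), \tag{3}$$
where $p_i>1$ and all weights are positive. A strategy is any function of time and the current state. A *feedback Nash equilibrium* is a profile that is a Nash equilibrium from every initial time and state.

**Proposition 1.** The game (2)–(3) has exactly one feedback Nash equilibrium. It is $\bar u^*_{ik}=-\bar g_{ik}\bar x_k$, with cost-to-go $\bar\alpha_{ik}|\bar x_k|^{p_i}$, where $\bar\alpha_{iN}=\bar q_{iN}$ and
$$\bar\theta_{ik}=\Big(\frac{\bar\alpha_{i,k+1}|\bar b_{ik}|^{p_i}}{\bar r_{ik}}\Big)^{1/(p_i-1)},\qquad \bar Z_k=1+\sum_j\bar\theta_{jk}, \tag{4}$$
$$\bar g_{ik}=\frac{\bar a_k}{\bar Z_k}\,\varphi_{p_i}^{-1}\Big(\frac{\bar\alpha_{i,k+1}\bar b_{ik}}{\bar r_{ik}}\Big), \tag{5}$$
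$$\bar\alpha_{ik}=\bar q_{ik}+\bar\alpha_{i,k+1}(1+\bar\theta_{ik})\Big|\frac{\bar a_k}{\bar Z_k}\Big|^{p_i}. \tag{6}$$
$\square$

**Remark 1.** The matrix in [1, Prop. 2] is $\bar E_k=\operatorname{diag}\big((1+\bar\theta_{ik})^{-1}\big)+\bar c_k\bar b_k^{\top}$, where $\bar c_{ik}\bar b_{ik}=\bar\theta_{ik}/(1+\bar\theta_{ik})$. Hence
$$\det\bar E_k=\bar Z_k\Big/\prod_i(1+\bar\theta_{ik})>0 .$$
The same computation applies to the matrices $E_k$ and $\tilde E_k$ of [1]. $\square$

### B. Extension to Long Horizons

Call the game *time-invariant* if the system parameters and running weights do not depend on $k$, all control coefficients are nonzero, and the terminal weights do not depend on $N$. We say that *the equilibria converge* if the gains and cost coefficients at time $0$ have finite limits as $N\to\infty$. The infinite-horizon cost is the undiscounted sum of the running costs.

**Proposition 2.** Let the game be time-invariant, and suppose that either

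- (i) $p_i\ge2$ for every $i$, or
- (ii) $p_1=\dots=p_I=p\ge p^*(I)$.

Then the equilibria converge. The limiting gains stabilize (2) and form a Nash equilibrium of the infinite-horizon game against arbitrary deviations. The cost of agent $i$ in that equilibrium is $(\lim_N\bar\alpha_{i0})|\bar x_0|^{p_i}$. $\square$

The limit may depend on the terminal weights. The next result shows that condition (ii) is sharp.

**Proposition 3.** Consider time-invariant games with a common exponent $p$.

- (i) If $1<p<p^*(I)$, there are data for which the gains at time $0$ have least period two in $N$.
- (ii) If $1<p<2$ and $I$ is large enough, there is a nonempty open set of system parameters, running weights and terminal weights for which these gains approach a cycle of least period two.
- (iii) If $1<p<3/2$ and $I$ is large enough, there are system parameters and running weights for which every positive integer occurs as the least period of these gains, for suitable terminal weights. $\square$

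In particular, convergence holds for all data and all numbers of agents exactly when the common exponent is at least two.

## III. Risk-Aware Games under Multiplicative Noise

### A. Central-Moment Costs of Real Order

Write $\bar x_k=\mathbb E x_k$ and $\bar u_{ik}=\mathbb E u_{ik}$. The state follows
$$\begin{aligned}x_{k+1}={}&\bar a_k\bar x_k+\sum_j\bar b_{jk}\bar u_{jk}+\xi_{k+1}(x_k-\bar x_k)\\&+\eta_{k+1}\sum_jb_{jk}(u_{jk}-\bar u_{jk})+\epsilon_{k+1}.\end{aligned} \tag{7}$$
With $\bar L_i$ as in (3), agent $i$ minimizes
$$\begin{aligned}L_i={}&\bar L_i+q_{iN}\mathbb E|x_N-\bar x_N|^{o_i}\\&+\sum_{k=0}^{N-1}\big(q_{ik}\mathbb E|x_k-\bar x_k|^{o_i}+r_{ik}\mathbb E|u_{ik}-\bar u_{ik}|^{o_i}\big),\end{aligned} \tag{8}$$
where $o_i>1$ and all weights are positive.

Put $o=\max_io_i$. The variable $x_0$, the pairs $(\xi_k,\eta_k)$ and the variables $\epsilon_k$ are mutually independent and have finite moments of order $o$. The joint law of each pair is otherwise arbitrary. The additive noise $\epsilon_k$ is centered, and it is assumed to vanish unless all $o_i=2$.

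The three stochastic models of [1] are special cases. With $\zeta_k$ a centered noise, they are:

- additive noise: $(\xi_{k+1},\eta_{k+1})=(\bar a_k,1)$;
- state-dependent noise: $(\xi_{k+1},\eta_{k+1})=(\bar a_k+\zeta_{k+1},1)$;
- state- and control-dependent noise: $(\xi_{k+1},\eta_{k+1})=(a_k\zeta_{k+1},\zeta_{k+1})$.

A strategy assigns to each time $k$ and each law $\mu$ with finite $o$-th moment a Borel function $u_{ik}(\cdot,\mu)\in L^o(\mu)$. The action is $u_{ik}(x_k,\mu_k)$, where $\mu_k$ is the law of $x_k$. A feedback Nash equilibrium is a Nash equilibrium from every initial time and law. Define
$$M_{ik}(G)=\mathbb E|\xi_{k+1}-G\eta_{k+1}|^{o_i},\qquad D_{ik}(G)=\mathbb E\big[\eta_{k+1}\varphi_{o_i}(\xi_{k+1}-G\eta_{k+1})\big].$$

**Proposition 4.** Starting from $\alpha_{iN}=q_{iN}$, the equations
$$g_{ik}=\varphi_{o_i}^{-1}\Big(\frac{\alpha_{i,k+1}b_{ik}D_{ik}(G_k)}{r_{ik}}\Big),\qquad G_k=\sum_jb_{jk}g_{jk}, \tag{9}$$
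$$\alpha_{ik}=q_{ik}+r_{ik}|g_{ik}|^{o_i}+\alpha_{i,k+1}M_{ik}(G_k) \tag{10}$$
have a unique solution. With $\bar g_{ik}$ and $\bar\alpha_{ik}$ from Proposition 1, the profile
$$u^*_{ik}=-\bar g_{ik}\bar x_k-g_{ik}(x_k-\bar x_k)$$
is a feedback Nash equilibrium of (7)–(8). Its cost-to-go is
$$V_{ik}=\bar\alpha_{ik}|\bar x_k|^{p_i}+\alpha_{ik}\mathbb E|x_k-\bar x_k|^{o_i}+\sum_{l=k+1}^N\alpha_{il}\,\mathbb E\epsilon_l^2 .$$
No agent gains by deviating to any adapted control process in $L^o$. Every feedback Nash equilibrium equals $u^*$, $\mu$-almost everywhere, at every $(k,\mu)$. $\square$

**Remark 2.** Call the noise *proportional* if $\xi_{k+1}=a_k\eta_{k+1}$ with $a_k$ deterministic. Put $e_{ik}=\mathbb E|\eta_{k+1}|^{o_i}$. Then $M_{ik}(G)=e_{ik}|a_k-G|^{o_i}$ and $D_{ik}(G)=e_{ik}\varphi_{o_i}(a_k-G)$. Thus (9)–(10) become (4)–(6) for the unbarred data and the exponents $o_i$, with $e_{ik}\alpha_{i,k+1}$ in place of $\bar\alpha_{i,k+1}$.

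This recovers [1, Prop. 7] with two corrections to its May 2025 statement. The last term of the recursion for $\alpha_{ik}$ needs the factor $e_{ik}$. The leading minus sign in $\bar c_{ik}$, which also appears in [1, Prop. 6], should be deleted. $\square$

### B. Extension to Long Horizons

Time-invariance now also requires the pairs $(\xi_k,\eta_k)$ to have a common law, that of $(\xi,\eta)$.

**Proposition 5.** Let the game (7)–(8) be time-invariant, with $\epsilon_k=0$, and let $(p_i)$ satisfy (i) or (ii) of Proposition 2. Suppose that either

- (a) the noise is proportional and $(o_i)$ satisfies (i) or (ii) of Proposition 2, or
- (b) $o_1=\dots=o_I=o\ge2$ and $\inf_G\mathbb E|\xi-G\eta|^o<1$.

Then the equilibria converge. The limiting gains form a Nash equilibrium of the infinite-horizon game against all adapted deviations in $L^o$. Under these gains, $\bar x_k$ and $\mathbb E|x_k-\bar x_k|^{o}$ tend to zero geometrically.

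If instead the $o_i$ have a common value and the infimum in (b) is at least one, then $\alpha_{i0}\to\infty$ for every $i$. $\square$

**Remark 3.** The threshold in (a) is sharp for every nonzero $\eta$. Indeed, by Remark 2, every recursion used in Proposition 3 also arises as a deviation recursion. For variance costs, additive noise changes neither the gains nor the coefficients $\alpha_{ik}$, so it does not affect their convergence. $\square$

## IV. Proofs

*Proof of Lemma 1.* The function $(2+t)^2/(2(1+t)^2)$ decreases from $2$ to $1$ on $[0,\sqrt2]$ and equals $p^*(I)$ at $t=\sqrt{2/I}$. This gives the first claim. We also have
$$1-\omega=m(1+t)^2,\qquad \frac pm=\frac{(2+t)^2}{2-t^2}.$$

Put $z=\tau+\omega$ and
$$\nu=\frac{(2+t)^2}{2+2t+t^2}\in(1,2),\qquad w=z^{\nu-1},\qquad \ell(w)=\frac{\nu}{\nu-1}(1+d\,w).$$
Then $zY'/Y=1/\ell$. By logarithmic differentiation, $F_1$ and $F_2$ are nondecreasing if $f_-\le1/\ell\le f_+$, where
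$$f_+=\frac{mz}{p\tau},\qquad f_-=1-\frac zp\Big(\frac m\tau+\frac1{1+\tau}\Big)=\frac{(1-p\omega)\tau-m\omega}{p\tau(1+\tau)}.$$
The identity $1-\omega=m(1+t)^2$ gives
$$f_+-f_-=\frac{m(\tau-t)^2}{p\tau(1+\tau)}. \tag{11}$$
So $1/f_+$ and $1/f_-$, as functions of $w$, share a tangent line at the point where $\tau=t$.

The function $1/f_+=(p/m)(1-\omega w^{-1/(\nu-1)})$ is increasing and concave in $w$. The shared tangent therefore has positive slope, and its intercept is
$$\frac{2+t}{2-t^2}\Big(2-\frac t{\nu-1}\Big)=\frac{(2+t)^2}{2+2t}=\frac\nu{\nu-1}.$$
Choose $d>0$ so that $\ell$ is this tangent. Concavity gives $1/\ell\le f_+$.

Since $f_-(t)>0$, we have $1-p\omega>0$ and $t>\tau_0:=m\omega/(1-p\omega)$. For $\tau\le\tau_0$ we have $f_-\le0<1/\ell$. For $\tau>\tau_0$,
$$\frac1{f_-}=\frac p{1-p\omega}\Big(\tau+1+\tau_0+\frac{\tau_0(1+\tau_0)}{\tau-\tau_0}\Big).$$
Here $\tau=w^{1/(\nu-1)}-\omega$ is convex in $w$, and so is
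$$\frac1{\tau-\tau_0}=\sum_{j\ge0}(\tau_0+\omega)^jw^{-(j+1)/(\nu-1)}.$$
Hence $1/f_-$ lies above its tangent $\ell$, which gives $f_-\le1/\ell$. $\blacksquare$

*Proof of Proposition 1.* Use backward induction. Suppose that the cost-to-go at time $k+1$ is $\bar\alpha_{i,k+1}|\bar x_{k+1}|^{p_i}$. The stage objective of agent $i$ is differentiable and strictly convex in $\bar u_{ik}$. The actions therefore form a stage equilibrium if and only if
$$\bar u_{ik}=-\varphi_{p_i}^{-1}(\bar\alpha_{i,k+1}\bar b_{ik}/\bar r_{ik})\,\bar x_{k+1}\quad\text{for all }i.$$
These conditions give $\bar b_{ik}\bar u_{ik}=-\bar\theta_{ik}\bar x_{k+1}$. By (2), their unique solution has $\bar x_{k+1}=\bar a_k\bar x_k/\bar Z_k$, which is (5).

At this solution, $\bar r_{ik}|\bar u_{ik}|^{p_i}=\bar\alpha_{i,k+1}\bar\theta_{ik}|\bar x_{k+1}|^{p_i}$, which gives (6). Summing the stage inequalities excludes deviations over several stages. $\blacksquare$

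The convergence proofs rest on the following lemma.

**Lemma 2.** Let $m_i,\sigma_i>0$, $Z_0\ge0$ and $Z(\theta)=Z_0+\sum_j\theta_j$. Let $H_i(\tau,Z)=A_i(Z)+\tau B_i(Z)$, where $A_i$ and $B_i$ are positive $C^1$ functions on $(0,\infty)$ with negative derivatives. Define $T$ on $(0,\infty)^I$ by
$$T_i(\theta)^{m_i}=\sigma_i+\theta_i^{m_i}H_i(\theta_i,Z(\theta)). \tag{12}$$
Suppose that there are $\nu>1$, $\omega\ge0$ with $I\omega\le Z_0$, and a positive continuous function $\rho$ on $(0,\infty)^3$ with the following properties. For all $i$, all $s,s',Z>0$ and all $\tau$ between $s$ and $s'$,
$$(s'-s)\big[(s')^{m_i}H_i\big(\tau,\rho(s,\tau,s')Z\big)-s^{m_i}H_i(s,Z)\big]\ge0, \tag{13}$$
$$\int_s^{s'}\rho(s,\tau,s')^{-\nu}d\tau=\frac{z-z^\nu(z')^{1-\nu}}{\nu-1}, \tag{14}$$
where $z=s+\omega$ and $z'=s'+\omega$. Then every bounded orbit of $T$ converges to a fixed point.

Conditions (13)–(14) can be met whenever, for every $i$, we have $m_i\ge1$ and $Z^{m_i+1}H_i(\tau,Z)$ is nondecreasing in $Z$. $\square$

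*Proof of Lemma 2.* For the last assertion take $\nu=2$, $\omega=0$ and $\rho=\sqrt{s'/s}$. Then (14) is immediate. If $s\le\tau\le s'$, then
$$H_i(\tau,\rho Z)\ge H_i(s,\rho Z)\ge\rho^{-(m_i+1)}H_i(s,Z)\ge(s/s')^{m_i}H_i(s,Z).$$
All three inequalities reverse if $s'\le\tau\le s$. This proves (13).

Now let $(\theta^n)$ be a bounded orbit. Below, $c$ and $C$ are positive constants independent of $n$.

*Step 1: the Lyapunov function.* Since $T_i\ge\sigma_i^{1/m_i}$, the closure of the orbit lies in the interior of $J^I$ for some compact interval $J=[\tau_-,\tau_+]\subset(0,\infty)$. Put $P_i(\tau,Z)=\sigma_i\tau^{-m_i}+H_i(\tau,Z)-1$, so that
$$(T_i(\theta)/\theta_i)^{m_i}=1+P_i(\theta_i,Z(\theta)). \tag{15}$$
Choose $[Z_-,Z_+]\subset(0,\infty)$ containing $Z(\theta)$ and $\rho(s,\tau,s')Z(\theta)$ for all $\theta\in J^I$ and $s,\tau,s'\in J$.

Let $\tilde P_i(\tau,Z)$ equal $P_i(\tau,Z)$ on this interval, and $P_i(\tau,Z_\pm)-\log(Z/Z_\pm)$ beyond the endpoint $Z_\pm$. As a function of $\log Z$, its difference quotients lie in $[-C,-c]$. It is also Lipschitz in $\tau\in J$, uniformly in $Z$. Hence it has a unique zero $h_i(\tau)>0$, and $\log h_i$ is Lipschitz on $J$. Moreover, for $\tau\in J$ and $Z\in[Z_-,Z_+]$,
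$$Z^{-\nu}-h_i(\tau)^{-\nu}=\lambda P_i(\tau,Z)\quad\text{for some }\lambda\in[c,C]. \tag{16}$$

On $J^I$ define
$$\mathcal L(\theta)=\frac{Z(\theta)^{1-\nu}}{\nu-1}+\sum_i\int_{\tau_-}^{\theta_i}h_i(\tau)^{-\nu}d\tau .$$
Its gradient is Lipschitz. By (15)–(16), the gradient vanishes at the fixed points of $T$.

*Step 2: descent.* Write $\theta=\theta^n$, $\theta'=\theta^{n+1}$, $Z=Z(\theta)$, $Z'=Z(\theta')$ and $\rho=\rho(\theta_i,\tau,\theta_i')$. If $\theta_i<\theta_i'$ and $\tau\in[\theta_i,\theta_i']$, then (12) and (13) give
$$P_i(\tau,\rho Z)\ge\sigma_i\big(\tau^{-m_i}-(\theta_i')^{-m_i}\big).$$
By (16), $h_i(\tau)^{-\nu}\le(\rho Z)^{-\nu}-c(\theta_i'-\tau)$. Both inequalities reverse if $\theta_i'<\theta_i$ and $\tau\in[\theta_i',\theta_i]$. In either case, integration and (14) yield
$$\int_{\theta_i}^{\theta_i'}h_i^{-\nu}d\tau\le\frac{z_i-z_i^\nu(z_i')^{1-\nu}}{(\nu-1)Z^\nu}-\frac c2(\theta_i'-\theta_i)^2,$$
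where $z_i=\theta_i+\omega$ and $z_i'=\theta_i'+\omega$.

Set $z_0=z_0'=Z_0-I\omega\ge0$, and omit this index if $z_0=0$. The $z_i$ sum to $Z$, and the $z_i'$ sum to $Z'$. Jensen's inequality gives
$$\sum_{i\ge0}z_i(z_i'/z_i)^{1-\nu}\ge Z(Z'/Z)^{1-\nu}.$$
Summing over the agents, we obtain
$$\mathcal L(\theta^{n+1})\le\mathcal L(\theta^n)-c|\theta^{n+1}-\theta^n|^2. \tag{17}$$
Thus $\mathcal L(\theta^n)$ decreases to some $\mathcal L^*$, and the steps tend to zero. The set $\Omega$ of limit points is therefore compact and connected. It consists of fixed points at which $\mathcal L=\mathcal L^*$.

*Step 3: a single limit.* Each $P_i(\cdot,Z)$ is strictly convex and tends to $+\infty$ at $0$ and at $\infty$, so it has at most two zeros. If $Z(\cdot)$ is constant on $\Omega$, then $\Omega$ is finite and hence a single point.

Suppose instead that $Z(\Omega)=[Z_1,Z_2]$ with $Z_1<Z_2$. The function $P_i(\cdot,Z_1)$ has a zero, and $P_i$ strictly decreases in $Z$. So for $Z>Z_1$ there are exactly two zeros. They are simple and depend continuously on $Z$.

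Choosing one zero for each agent gives $2^I$ curves $\gamma$. The relatively closed sets $\{Z:\gamma(Z)\in\Omega\}$ cover $(Z_1,Z_2)$, so one of them contains an open interval $U$. Fix that curve, a point $Z^*\in U$, and $\theta^*=\gamma(Z^*)$. Since $\theta^*$ is a fixed point and $P_i$ is strictly monotone in $Z$, we have $Z(\theta^*)=Z^*$.

For $\theta$ in a small ball around $\theta^*$, the point $\hat\theta=\gamma(Z(\theta))$ belongs to $\Omega$. Because the zeros are simple, (15) gives
$$|\theta_i-\hat\theta_i|\le C|P_i(\theta_i,Z(\theta))|\le C|T_i(\theta)-\theta_i|.$$
Since $\nabla\mathcal L(\hat\theta)=0$, it follows that $\mathcal L(\theta)-\mathcal L^*\le C|T(\theta)-\theta|^2$ in this ball.

We finish with the standard finite-length argument (compare [15]). Put $\delta_n=\mathcal L(\theta^n)-\mathcal L^*$. By (17), $|\theta^{n+1}-\theta^n|\le C\sqrt{\delta_n}$, and $\delta_n$ decreases geometrically while the orbit stays in the ball. The path from $\theta^n$ up to its first exit from the ball thus has length at most $C\sqrt{\delta_n}$.

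Take $n$ large with $\theta^n$ close to $\theta^*$. Then the orbit never exits and has finite length, so it converges. This contradicts $Z_1<Z_2$. $\blacksquare$

*Proof of Proposition 2.* If $\bar a=0$, the coefficients are constant after one step. Otherwise, multiply (6) by $|\bar b_i|^{p_i}/\bar r_i$. This gives $\bar\theta_{k-1}=T(\bar\theta_k)$, where $T$ is the map (12) with
$$m_i=p_i-1,\qquad Z_0=1,\qquad H_i(\tau,Z)=c_i(1+\tau)Z^{-p_i}. \tag{18}$$
Here $\sigma_i=\bar q_i|\bar b_i|^{p_i}/\bar r_i$ and $c_i=|\bar a|^{p_i}$, but the argument works for arbitrary $\sigma_i,c_i>0$. Orbits are bounded, because $T_i^{m_i}\le\sigma_i+c_i$.

If all $p_i\ge2$, the last assertion of Lemma 2 applies. Otherwise the common exponent satisfies $p^*(I)\le p<2$. Take $\nu,\omega,X,Y$ from Lemma 1, so that $I\omega\le Z_0$, and put
$$\rho(s,\tau,s')=\frac{X(\tau)\,Y(s')}{X(s)\,Y(\tau)}.$$
Then
$$\frac{(s')^mH_i(\tau,\rho Z)}{s^mH_i(s,Z)}=\frac{F_2(\tau)}{F_2(s)}\cdot\frac{F_1(s')}{F_1(\tau)},$$
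so (13) follows from Lemma 1.

For (14), put $W=Y^\nu$. Then $W'(\tau)=(\nu-1)(\tau+\omega)^{-\nu}W(\tau)^2$, and hence
$$\rho^{-\nu}=\frac{z^\nu\,W'(\tau)}{(\nu-1)W(s)W(s')}.$$
Therefore
$$\int_s^{s'}\rho^{-\nu}d\tau=\frac{z^\nu}{\nu-1}\Big(\frac1{W(s)}-\frac1{W(s')}\Big)=\frac{z-z^\nu(z')^{1-\nu}}{\nu-1}.$$
In both cases Lemma 2 gives convergence of the coefficients, and (5) gives convergence of the gains.

The limit $\bar\alpha^*$ is a fixed point of (6). Since $\bar q_i>0$, the closed-loop factor satisfies $|\bar a/\bar Z|<1$. Apply Proposition 1 with terminal weights $\bar\alpha^*$. When the other agents use the limiting gains, every control of agent $i$ satisfies
$$\sum_{k<N}\big(\bar q_i|\bar x_k|^{p_i}+\bar r_i|\bar u_{ik}|^{p_i}\big)+\bar\alpha_i^*|\bar x_N|^{p_i}\ge\bar\alpha_i^*|\bar x_0|^{p_i}, \tag{19}$$
with equality for its own limiting gain. If the infinite-horizon cost is finite, then $\bar x_N\to0$. Letting $N\to\infty$ proves the Nash property and the cost formula. $\blacksquare$

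*Proof of Proposition 3.* Take identical agents with $\bar b_i=\bar r_i=1$. Any common values $\sigma,c>0$ in (12) and (18), and any starting point, can be realized. The diagonal is invariant, and on it $T$ acts by
$$f(\tau)^m=\sigma+cK(\tau),\qquad K(\tau)=\frac{\tau^m(1+\tau)}{(1+I\tau)^p}.$$
The gains $\bar a\theta_i/Z(\theta)$ determine $\theta$, so it suffices to find cycles of $T$.

For $\tau_1<\tau_2$ put $y_j=\tau_j^m$ and $K_j=K(\tau_j)$. If $y_1K_1>y_2K_2$, then $K_1>K_2$, and the positive numbers
$$c=\frac{y_2-y_1}{K_1-K_2},\qquad \sigma=\frac{y_1K_1-y_2K_2}{K_1-K_2} \tag{20}$$
make $f$ interchange $\tau_1$ and $\tau_2$.

(i) By (11), $2m/t+1/(1+t)=p/(t+\omega)$. The logarithmic derivative of $\tau^mK(\tau)$ at $t$ is therefore
$$\frac p{t+\omega}-\frac p{t+1/I}.$$
This is negative, because $p<p^*(I)$ means $\omega>1/I$. So (20) applies with $\tau_1=t$ and a slightly larger $\tau_2$.

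(ii) Put $s_1=m$. Since $2m<p$, we can fix $s_2>s_1$ with
$$R:=\frac{s_2^{2m}(1+s_2)^{-p}}{s_1^{2m}(1+s_1)^{-p}}<1 .$$
Let $\tau_j=s_j/I$. Then $y_2K_2/(y_1K_1)\to R$ as $I\to\infty$, so (20) applies for large $I$.

In the coordinates $\log\theta_i$, the Jacobian of $T$ at the diagonal point $\tau_j$ is
$$\frac{\chi_j}m\Big[\Big(m+\frac{\tau_j}{1+\tau_j}\Big)\mathrm{Id}-\frac{p\,\tau_j}{1+s_j}\mathbf 1\mathbf 1^\top\Big],\qquad \chi_j=1-\frac\sigma{y_{3-j}}\in(0,1).$$
Its eigenvalue on $\mathbf 1$ tends to zero for $j=1$, because $ps_1/(1+s_1)=m$, and stays bounded for $j=2$. On $\mathbf 1^\perp$, the product of the two eigenvalues is $\chi_1\chi_2(1+O(1/I))$. By (20),
$$\chi_1\chi_2\le1-\sigma/y_1\le y_2K_2/(y_1K_1)\to R<1 .$$
For large $I$, the Jacobian of $T^2$ on the cycle thus has norm below one. For all nearby data, $T^2$ is then a contraction of a small ball that is disjoint from its image under $T$. This proves (ii).

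(iii) We use the theorem of Li and Yorke [16]: a continuous self-map of an interval with a point satisfying $f^3(s)\le s<f(s)<f^2(s)$ has periodic points of every least period.

Use the variable $s=I\tau$, and take $c=\Lambda^m$ and $\sigma=I^{-m-1}$. As $I\to\infty$, the diagonal map tends locally uniformly to Hassell's map [17],
$$f_0(s)=\Lambda s(1+s)^{-\beta},\qquad \beta=p/m>3 .$$
At $s=1/\Lambda$, as $\Lambda\to\infty$, we have $f_0(s)\to1$, $f_0^2(s)\sim2^{-\beta}\Lambda$ and $f_0^3(s)=O(\Lambda^{2-\beta})$. The required inequalities hold strictly for a large fixed $\Lambda$, and they persist for large $I$. $\blacksquare$

*Proof of Proposition 4.* Fix $k$, drop the time indices, and write $\alpha_i=\alpha_{i,k+1}>0$. Put $\theta_i=(\alpha_i|b_i|^{o_i}/r_i)^{1/(o_i-1)}$.

*Solvability.* System (9) is equivalent to
$$G=\sum_j\theta_j\varphi_{o_j}^{-1}(D_j(G)). \tag{21}$$
Each $M_j$ is convex and $C^1$, with $M_j'=-o_jD_j$. The right side of (21) is thus continuous and nonincreasing. So there is exactly one root, and it depends continuously on $\alpha$. Equation (10) preserves positivity.

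*Verification.* Let $y=x_k-\bar x_k$, $v_j=u_{jk}-\bar u_{jk}$ and $w=\sum_jb_jv_j$. For adapted controls, independence shows that the mean obeys (2) and that the next deviation is $\xi y+\eta w+\epsilon$.

The running cost plus $V_{i,k+1}$ splits into three parts: the stage objective of Proposition 1, terms independent of the current controls, and
$$\mathbb E\big[r_i|v_i|^{o_i}+\alpha_i\Phi_i(y,w)\big],\qquad \Phi_i(y,w)=\mathbb E_{\xi,\eta}|\xi y+\eta w|^{o_i}. \tag{22}$$
The function
$$\Psi_i(y,w):=\frac{\partial_w\Phi_i(y,w)}{o_i}=\mathbb E_{\xi,\eta}\big[\eta\,\varphi_{o_i}(\xi y+\eta w)\big]$$
is nondecreasing in $w$, and $\Psi_i(y,-Gy)=\varphi_{o_i}(y)D_i(G)$.

Let the other agents use $v_j^*=-g_jy$. For each $y$, the integrand in (22) is strictly convex in $v_i$. By (9), its derivative vanishes at $v_i^*=-g_iy$, where its value is $(r_i|g_i|^{o_i}+\alpha_iM_i(G))|y|^{o_i}$. This pointwise minimizer is centered, so it is admissible.

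Hence the running cost plus $V_{i,k+1}$ is at least $V_{ik}$, with equality at $u_i^*$. Summing over time proves the equilibrium property against all adapted deviations.

*Uniqueness.* Suppose that an equilibrium agrees with $u^*$ after time $k$. At each $(k,\mu)$ its actions form an equilibrium of the stage game above. The means are then determined as in Proposition 1.

If $b_i=0$, then $v_i=0$. If $b_i\ne0$, perturb $v_i$ in (22) by bounded centered functions of the state. This shows that the integrable variable $r_i\varphi_{o_i}(v_i)+\alpha_ib_i\Psi_i(y,w)$ is almost surely constant. Equivalently,
$$b_iv_i=\theta_i\varphi_{o_i}^{-1}\big(\lambda_i-\Psi_i(y,w)\big) \tag{23}$$
for some constant $\lambda_i$. The linear profile $v^*$, with $w^*=-Gy$, satisfies (23) with $\lambda_i=0$.

Suppose that $\mathcal J=\{i:b_i\ne0,\ \lambda_i>0\}$ is nonempty.

- Where $w\le w^*$, (23) gives $b_iv_i>b_iv_i^*$ for every $i\in\mathcal J$.
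- Where $w>w^*$, we have $b_iv_i\le b_iv_i^*$ for every $i\notin\mathcal J$.

In both cases $\sum_{i\in\mathcal J}b_i(v_i-v_i^*)>0$, which is impossible for a centered variable. Negative $\lambda_i$ are excluded in the same way.

With all $\lambda_i=0$, summing (23) shows that $w>w^*$ implies $w\le w^*$, and that $w<w^*$ implies $w\ge w^*$. Hence $w=w^*$, and $v=v^*$ almost surely. $\blacksquare$

*Proof of Proposition 5.* The barred quantities converge by Proposition 2.

(a) If $a=0$ or $\eta=0$ almost surely, then $\alpha_{ik}=q_i$ for $k<N$. Otherwise put $e_i=\mathbb E|\eta|^{o_i}$. By Remark 2, the recursion is (12) and (18) with exponents $o_i$ and
$$c_i=e_i|a|^{o_i},\qquad \sigma_i=e_iq_i|b_i|^{o_i}/r_i .$$
The proof of Proposition 2 covers this map.

(b) Write $M$ and $D$ for the common functions, and put $m=o-1$. If $D(0)=0$, then $G=0$ solves (21) and minimizes $M$. The recursion becomes $\alpha\mapsto q_i+M(0)\alpha$ with $M(0)<1$, so it converges.

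Otherwise we may assume $D(0)>0$, after changing the signs of $\eta$ and of all $b_i$. Then $M$ is strictly convex and coercive, with minimizer $G^*>0$. Since $o\ge2$, the function $D$ is $C^1$, with
$$D'(G)=-m\,\mathbb E\big[\eta^2|\xi-G\eta|^{o-2}\big].$$
The Cauchy–Schwarz inequality gives
$$D^2\le-MD'/m. \tag{24}$$
On $(0,G^*)$ we have $D>0$, and therefore $D'<0$. The map $G\mapsto G/D(G)^{1/m}$ is thus an increasing $C^1$ diffeomorphism of $(0,G^*)$ onto $(0,\infty)$. Denote its inverse by $G(Z)$. The root of (21) is $G(Z)$ with $Z=\sum_j\theta_j$, and $b_ig_i=\theta_iG(Z)/Z$.

Multiplying (10) by $|b_i|^o/r_i$ gives (12) with $Z_0=0$, $\sigma_i=q_i|b_i|^o/r_i$ and
$$A_i(Z)=M(G(Z)),\qquad B_i(Z)=D(G(Z))^{o/m}.$$
Both functions are positive, with negative derivatives. Also,
$$Z^oB_i=G^o,\qquad Z^oA_i=G^oM/D^{o/m}.$$
These are nondecreasing in $Z$, because (24) gives
$$\frac d{dG}\log\frac M{D^{o/m}}=\frac o{MD}\Big(-D^2-\frac{MD'}m\Big)\ge0 .$$

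To apply Lemma 2, it remains to bound the orbit. Since $\theta_i\le Z$ and $A_i$ is decreasing,
$$T_i(\theta)^m\le\sigma_i+(G^*)^o+A_i(\theta_i)\,\theta_i^m .$$
Here $A_i\le M(0)$, and $A_i(\theta_i)\to M(G^*)<1$ as $\theta_i\to\infty$. So $T_i(\theta)\le\theta_i$ when $\theta_i$ exceeds a fixed level, and $T_i(\theta)$ is bounded otherwise. The orbit is bounded, and Lemma 2 gives convergence.

In both cases the gains converge by continuity of the root of (21). At the limit, (10) implies $M_i(G)<1$ for every $i$, which gives geometric decay of the central moments.

Apply Proposition 4 with the limiting coefficients as terminal weights. This yields the analogue of (19). Its terminal term is at most a constant times the running cost at time $N$, so it tends to zero along every control of finite total cost. Letting $N\to\infty$ proves the infinite-horizon Nash property.

Finally, if $\inf M\ge1$, then (10) gives $\alpha_{ik}\ge q_i+\alpha_{i,k+1}$. Hence $\alpha_{i0}\ge Nq_i$. $\blacksquare$

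## V. Numerical Examples

### A. Example 1: A Quadratic and a Quartic Agent

Take $p_1=2$, $p_2=4$, $\bar a=3/2$, $\bar b_i=\bar r_i=1$, $\bar q_1=1/2$ and $\bar q_2=7/8$. The plant is unstable and the exponents differ. By Proposition 2, the equilibria converge for all positive terminal weights.

One fixed point of (6) is $\bar\alpha=(1,1)$. It gives $\bar u_{1k}=\bar u_{2k}=-\bar x_k/2$ and $\bar x_{k+1}=\bar x_k/2$.

### B. Example 2: Oscillation below the Threshold

Some values of (1) are:

| $I$ | 2 | 8 | 18 | 50 |
|---|---|---|---|---|
| $p^*(I)$ | $9/8$ | $25/18$ | $49/32$ | $121/72$ |

Since $p^*(14)<3/2<p^*(15)$, the exponent $3/2$ guarantees convergence for up to fourteen agents, but not for fifteen.

For an exact cycle, take $p=3/2$, $I=24$, $\bar b_i=\bar r_i=1$, $\bar q_i=119/2294$ and $\bar a^{3/2}=99825/4588$. With equal terminal weights, (6) reads
$$\alpha\mapsto\frac{119}{2294}+\frac{99825}{4588}\cdot\frac{\alpha(1+\alpha^2)}{(1+24\alpha^2)^{3/2}} .$$
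This map interchanges $1$ and $2/5$. With $\bar q_{iN}=1$, each agent's first gain is $\bar a/25$ for odd $N$ and $4\bar a/121$ for even $N$.

### C. Example 3: Fourth Moments under State-Dependent Noise

Consider a time-invariant game with $p_i=o_i=4$, $\eta=1$ and $\xi=\bar a+s\zeta$, where $\zeta$ is standard normal. For these dynamics, [1] penalizes deviations only through the variance. With $\lambda=\bar a-G$,
$$M=\lambda^4+6s^2\lambda^2+3s^4,\qquad D=\lambda^3+3s^2\lambda .$$
Each step reduces to the equation
$$\lambda+\Big(\sum_j\theta_j\Big)(\lambda^3+3s^2\lambda)^{1/3}=\bar a .$$
By Proposition 5, the equilibria converge if and only if $3s^4<1$, whatever the weights and the number of agents.

## VI. Concluding Remarks

The scalar power-law MFTGs considered here have a unique feedback equilibrium on every finite horizon, with no solvability assumption. In time-invariant games with a common exponent, and with deterministic dynamics or proportional noise, $p^*(I)$ is exactly the smallest exponent that guarantees convergence as the horizon grows.

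We have not determined the long-horizon behavior for unequal exponents when some are below two. For non-proportional noise, unequal moment orders and orders below two also remain open. Vector states, and additive noise combined with non-quadratic central moments, lie outside the present method.
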